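\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title[Kawahara equation without decay]{Global solutions of the Kawahara equation without decay at infinity and an application in control theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear Kawahara equation on the line, with real initial states and forces that need not decay. If the data are smooth in $x$ and each $x$-derivative grows at most like $|x|^\beta$, for a fixed $\beta<1/96$, we prove that a global solution exists. For $\beta=0$ the problem is globally well posed in $C_b^\infty(\R)$, with polynomial bounds. This covers all smooth quasi-periodic states. The proof uses neither smallness nor complete integrability. For $C_b^\infty$ data we deduce an approximation theorem for solutions of moderate size in long rectangles, and approximate controllability on every compact interval, in any time, by two scalar controls.
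\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem set}
This paper concerns the forced Kawahara equation \cite{Kaw}
\begin{equation}\label{K}
Pu+uu_x=f,\qquad P=\partial_t+a\partial_x+b\partial_x^3-\partial_x^5,\qquad t>0,\ x\in\R,
\end{equation}
a model for long capillary-gravity waves and for plasma waves. The coefficients $a,b$ and the functions $u,f$ are real.

Capistrano-Filho, de Sousa and Gallego \cite{CSG} studied the linear operator $P$, with $a=b=1$, without any condition at infinity. They approximated solutions in a rectangle by solutions in longer rectangles. In the limit they solved $Pu=f$ on the whole line for nondecaying $f$, and from this they obtained exact controllability on the half-line. Each step relies on superposition.

For \eqref{K} the first obstacle is the existence of trajectories. If the data do not decay, the conserved quantities are infinite. Waves of frequency $N$ travel at speed about $5N^4$, so energy from arbitrarily distant regions might gather at one place in finite time. We address the following question.

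\medskip
\noindent\textbf{Problem $\mathcal A$:} \textit{Does \eqref{K} have global solutions for large initial states and forces that do not decay? If so, do they approximate the solutions in long rectangles, and can they be controlled?}

\subsection{Historical background}
The method of \cite{CSG} comes from Rosier's work \cite{Ro} on the linear Korteweg--de Vries (KdV) equation. For the nonlinear Kawahara equation in unbounded domains, controls that enforce an integral condition were constructed in \cite{CSG2}. On the circle, Ahamed and Mondal \cite{AM} proved global approximate controllability by a finite-dimensional force. On the line, Shirikyan \cite{Sh} proved such a result for the viscous Burgers equation, using nondecaying forces with incommensurable frequencies.

The Cauchy problem for the unforced equation is globally well posed in the Sobolev spaces $H^s(\R)$, even for some $s<0$; see \cite{CG}. The global theory without decay has been developed mainly for integrable equations. For KdV, Tsugawa \cite{Ts} solved the problem locally for quasi-periodic data. Damanik and Goldstein \cite{DG} solved it globally for small analytic quasi-periodic data with Diophantine frequencies. Chapouto, Killip and Vi\c san \cite{CKV} proved that bounded solutions are unique.

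The results closest to ours are recent. Global well-posedness for all data in $C_b^\infty$, with polynomial bounds and spatial approximation estimates, was obtained for KdV in \cite{KdV} and for the Benjamin--Ono equation by Wang \cite{Wa}. See also \cite{KWXZ} for the cubic Schr\"odinger equation. These three equations are completely integrable. Without integrability, Dodson, Soffer and Spencer \cite{DSS} used local conservation laws to treat Schr\"odinger equations with bounded data on a lattice or with a regularized nonlinearity. We know of no earlier global result for arbitrary smooth bounded data for a non-integrable equation of KdV type.

\subsection{Main results}
Let $\la x\ra=(1+|x|^2)^{1/2}$. We write $C_b^j$ for the space of functions on $\R$ whose derivatives of order at most $j$ are bounded and continuous, and $C_b^\infty=\bigcap_jC_b^j$. For $\beta\ge0$ put
\[
[v]_{k,\beta}=\max_{0\le i\le k}\,\sup_{x\in\R}\,\la x\ra^{-\beta}|\partial_x^iv(x)|,\qquad
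D_k(T)=1+[u_0]_{k,\beta}+\int_0^T[f(t)]_{k,\beta}\,dt .
\]
We call $(u_0,f)$ \emph{data of growth $\beta$} if both are smooth in $x$, $f$ is measurable, and $D_k(T)<\infty$ for all $k$ and $T$. Our principal result is the following.

\begin{theorem}\label{main1}
Let $0\le\beta<1/96$ and let $(u_0,f)$ be data of growth $\beta$. Then \eqref{K} has a solution $u\in C([0,\infty);C^\infty(\R))$ with $u(0)=u_0$. For every $j\ge0$ there are $k$, $p$ and $C$, depending only on $a,b,\beta,j$, such that this solution satisfies
\begin{equation}\label{bound}
|\partial_x^ju(t,x)|\le C\big((1+T)D_k(T)\la x\ra^\beta\big)^p,\qquad 0\le t\le T,\ x\in\R .
\end{equation}
If $\beta=0$, then $u\in C([0,\infty);C_b^\infty)$, it is the only solution in $C([0,T];C_b^5)$, and it depends continuously on the data.
\end{theorem}

The second result compares this solution with solutions in a rectangle, on which no boundary condition is imposed.

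\begin{theorem}\label{main2}
Let $v$ be the global solution with data $(v_0,f)$ of growth $0$. Given $T>0$, $j\ge5$ and $0<\sigma<1$, there is $C$ with the following property. Let $n\ge2$, and let $u\in C([0,T];C^j[-n,n])$ solve \eqref{K} in $(0,T)\times(-n,n)$ with $u(0)=v_0$ on $(-n,n)$. Assume that
\[
B:=1+\sup_{0\le t\le T}\|u(t)\|_{C^j[-n,n]}\le n^\sigma .
\]
Then, for every interval $I\subset(-n/2,n/2)$ of length one,
\[
\sup_{0\le t\le T}\|u(t)-v(t)\|_{L^2(I)}\le CB\,n^{-\sigma(j-2)/4}.
\]
\end{theorem}

The third result concerns forces of the form
\begin{equation}\label{force}
f(t,x)=c_1(t)+c_2(t)(\cos x+\cos\nu x).
\end{equation}

\begin{theorem}\label{main3}
Let $\nu$ be irrational. Given $u_0\in C_b^\infty$, $u_T\in C^\infty(\R)$, an integer $j\geq0$ and $T,n,\varepsilon>0$, there are step functions $c_1,c_2$ such that the solution of \eqref{K}, \eqref{force} with $u(0)=u_0$ satisfies
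\[
\|u(T)-u_T\|_{C^j[-n,n]}<\varepsilon .
\]
This statement is false for every rational $\nu$.
\end{theorem}

\subsection{Final comments and paper's outline}
\begin{remarks}\leavevmode
\begin{itemize}
\item[i.] Theorem \ref{main1} applies to quasi-periodic states of any size and with any frequencies. It also applies to the sample paths of smooth stationary Gaussian processes, which are typically unbounded. See Corollary \ref{cor}.

\item[ii.] We do not prove uniqueness for $\beta>0$, and we do not claim that $1/96$ is optimal. The solution $u=(x-at)/(t-1)$ of the unforced equation shows that blow-up can occur for $\beta=1$.

\item[iii.] Theorem \ref{main3} gives approximate, not exact, controllability. It is a nonlinear effect: for $Pu=f$, the states reached with the forces \eqref{force} lie in an affine space of dimension at most five.

\item[iv.] Here is the idea of Theorem \ref{main1} for $\beta=0$. On an interval of length $\lambda$ one has $\int u^2\lesssim\lambda$. Even if all of this concentrates, the energy limits the amplitude to $A\approx\lambda^{4/7}$. Resonances of three or four waves are trivial, so energy is transferred to frequency $N$ at a rate at most $A^3N^{-7}$. The transfer therefore stops near $N=\lambda^{12/49}$. On the other hand, a wave needs frequency $\lambda^{1/4}=\lambda^{12/48}$ to cross the interval in unit time. Hence the interval is almost isolated. We make this rigorous by a continuity argument over all lengths and frequencies at once.

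\item[v.] Several tools are borrowed. Weighted energy identities go back to Kato \cite{Kato}. Multilinear corrections of a quadratic energy come from the $I$-method \cite{CKSTT}; they were applied to the Kawahara equation in \cite{CG} and to the growth of Sobolev norms in \cite{So}. The control argument follows Agrachev and Sarychev \cite{AS}, in the scaling form of \cite{GHM}, and uses incommensurable frequencies as in \cite{Sh}.
\end{itemize}
\end{remarks}

Section \ref{S2} collects the auxiliary estimates. Theorems \ref{main1}, \ref{main2} and \ref{main3} are proved in Sections \ref{S3}, \ref{S4} and \ref{S5}, respectively.

\section{Preliminaries}\label{S2}

\subsection{Weighted norms and energy identities}
Fix an even real function $\chi_0\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and put $\chi(\xi)=\chi_0(\xi)-\chi_0(2\xi)$. For dyadic $M$, that is $M\in2^{\mathbb Z}$, let $\Delta_M$ and $\Delta_{\le M}$ be the Fourier multipliers with symbols $\chi(\xi/M)$ and $\chi_0(\xi/M)$. Note that $\Delta_M=\Delta_{\le2M}\Delta_M$. Sums over $M$ are always dyadic. Fix also a Schwartz function $\varphi\ge0$ with $\varphi\ge1$ on $[-1,1]$ and $\operatorname{supp}\widehat\varphi\subset[-1,1]$.

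Let $r\ge2$ be an exponent, to be chosen in Section \ref{S3}. Constants may depend on it. For $\lambda\ge1$ and $q\in\{2,\infty\}$ put
\[
\|v\|_{q,\lambda}=\|\la x/\lambda\ra^{-r}v\|_{L^q(\R)}.
\]
These norms increase with $\lambda$. Since
\begin{equation}\label{peetre}
\la x/\lambda\ra^{-r}\le C\la z\ra^r\la(x-z)/\lambda\ra^{-r},
\end{equation}
Young's inequality gives the Bernstein inequalities, uniformly for $\lambda\ge1$ and $M\ge1/64$:
\begin{equation}\label{bern}
\begin{gathered}
\|\partial_x^i\Delta_{\le M}v\|_{q,\lambda}\le CM^i\|v\|_{q,\lambda},\qquad
\|\Delta_Mv\|_{q,\lambda}\le CM^{-i}\|\partial_x^iv\|_{q,\lambda},\\
\|\Delta_{\le M}v\|_{\infty,\lambda}\le CM^{1/2}\|v\|_{2,\lambda}.
\end{gathered}
\end{equation}
For fixed $\mu<r$, summation over dyadic shells in $x$ gives
\begin{equation}\label{window}
\|v\|_{2,\lambda}\le C\sup_{\lambda'\ge\lambda}(\lambda/\lambda')^\mu\|v\|_{L^2(-\lambda',\lambda')}.
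\end{equation}

We use two identities, for a smooth weight $\psi(x)$. Let $u,v$ solve \eqref{K} with forces $f,g$. Then $w=u-v$ solves $Pw+(vw)_x+ww_x=f-g$, and integration by parts gives
\begin{equation}\label{mass}
\begin{split}
\frac d{dt}\int\psi w^2={}&\int(a\psi'+b\psi'''-\psi^{(5)})w^2+\int(5\psi'''-3b\psi')w_x^2-5\int\psi'w_{xx}^2\\
&+\int(\psi'v-\psi v_x)w^2+\frac23\int\psi'w^3+2\int\psi w(f-g).
\end{split}
\end{equation}
Next put
\[
H=\tfrac12u_{xx}^2+\tfrac b2u_x^2-\tfrac a2u^2-\tfrac16u^3,\qquad Q=au+bu_{xx}-u_{xxxx}+\tfrac12u^2 .
\]
The equation reads $u_t=-Q_x+f$. The variational derivative of $\int\psi H$ is $-\psi Q+2\psi'u_{xxx}+\psi''u_{xx}-b\psi'u_x$. Therefore
\begin{equation}\label{energy}
\begin{split}
\frac d{dt}\int\psi H={}&-\frac12\int\psi'Q^2+\int Q\,(2\psi'u_{xxx}+\psi''u_{xx}-b\psi'u_x)_x\\
&+\int\psi\big(u_{xx}f_{xx}+bu_xf_x-auf-\tfrac12u^2f\big).
\end{split}
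\end{equation}

Suppose that $u_0\in H^s(\R)$ and $f\in L^1(0,T;H^s(\R))$ for every $s$. The classical energy method (see \cite{ABFS,Kato}) gives a unique local solution, continuous with values in every $H^s$, which continues as long as $\|u_x\|_{L^\infty}$ stays bounded. The two identities with $\psi=1$ and $v=g=0$, together with the Gagliardo--Nirenberg inequality, bound its $H^2$ norm. So it exists on $[0,T]$. We call such solutions \emph{regular}.

\subsection{Auxiliary lemma}
In the following stability estimate, only one of the two solutions enters the exponential factor.

\begin{lemma}\label{stab}
Let $j\ge5$. Let $u,v\in C([0,T];C_b^j)$ solve \eqref{K} with forces $f,g\in L^1(0,T;L^\infty)$, and let $B\ge1$ bound their $C_b^j$ norms. Put $w=u-v$ and $\rho(x)=\operatorname{sech}((x-y)/\lambda)$, where $y\in\R$ and $\lambda\ge B$. Then, for $0\le t\le T$,
\begin{equation}\label{stab1}
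\|\rho w(t)\|_{L^2}\le G\Big(\|\rho w(0)\|_{L^2}+\int_0^T\|\rho(f-g)\|_{L^2}\,ds+B\lambda^{-(j-2)/4}\Big),
\end{equation}
where $G=\exp\big(C\int_0^T(1+\|v_x\|_{L^\infty})\,ds\big)$ and $C=C(a,b,j)$. Moreover, with $\Xi=\|w(0)\|_{L^\infty}+\int_0^T\|f-g\|_{L^\infty}\,ds$,
\begin{equation}\label{stab2}
\|w(t)\|_{C_b^{j-1}}\le CB\big(G\lambda^{1/2}\Xi+GB\lambda^{-3/4}\big)^{2/(2j+1)}.
\end{equation}
\end{lemma}

\begin{proof}
We have $|\rho^{(i)}|\le C_i\lambda^{-1}\rho$ for $i\ge1$. Put $z=\rho w$. By \eqref{mass} with $\psi=\rho^2$,
\[
\frac d{dt}\|z\|_{L^2}^2\le\Big(\|v_x\|_{L^\infty}+\frac{CB}\lambda\Big)\|z\|_{L^2}^2+\frac C\lambda\|z\|_{H^2}^2+2\|z\|_{L^2}\|\rho(f-g)\|_{L^2}.
\]
Since $\la\xi\ra^4/\lambda\le1+(\la\xi\ra^4/\lambda)^{j/2}$ and $\|z\|_{H^j}^2\le CB^2\lambda$, we have
\[
\lambda^{-1}\|z\|_{H^2}^2\le\|z\|_{L^2}^2+CB^2\lambda^{1-j/2}.
\]
Gronwall's lemma for $(\|z\|_{L^2}^2+B^2\lambda^{1-j/2})^{1/2}$ gives \eqref{stab1}.

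For \eqref{stab2}, use $\|\rho\|_{L^2}\le C\lambda^{1/2}$ and the inequality
\[
\|w\|_{C^{j-1}(I)}\le C\|w\|_{L^2(I)}^{2/(2j+1)}\|w\|_{C^j(I)}^{(2j-1)/(2j+1)}
\]
on the unit interval $I$ centered at $y$.
\end{proof}

\subsection{A multilinear estimate}
Let $2\le d\le5$. We call $m\in C^\infty(\R^d)$ \emph{admissible} if $m(\xi)=0$ for $|\xi|<1/4$, and if $m$ and each of its derivatives are $O(\la\xi\ra^3)$. For $\psi\in L^1$ and $v_1,\dots,v_d\in\bigcap_sH^s$ put
\[
\Lambda(\psi,m;v_1,\dots,v_d)=\frac1{(2\pi)^d}\int_\R\psi(x)\int_{\R^d}e^{ix(\xi_1+\dots+\xi_d)}m(\xi)\prod_l\widehat v_l(\xi_l)\,d\xi\,dx .
\]
For dyadic $N\ge1$ and a given $\lambda\ge1$, define
\begin{align*}
\alpha_N(v)&=N^{-4}\|v\|_{\infty,\lambda}+N^{-6}\|v_{xx}\|_{\infty,\lambda},\\
h_N(v)&=\sum_{M\ge N/64}(M/N)^3\|\Delta_Mv\|_{2,\lambda}.
\end{align*}
The point of the next lemma is that two factors are always measured by $h_1$, which does not see low frequencies.

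\begin{lemma}\label{multi}
Let $m$ be admissible, let $\lambda\ge1000$, and let $\psi(x)$ be $\varphi(x/\lambda)$ or $\varphi'(x/\lambda)$. Then
\[
|\Lambda(\psi,m;v_1,\dots,v_d)|\le C\sum_{i<i'}h_1(v_i)h_1(v_{i'})\prod_{l\ne i,i'}\alpha_1(v_l),
\]
where $C$ depends only on $r$ and on finitely many of the bounds for $m$.
\end{lemma}

\begin{proof}
Take $\vartheta\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\vartheta(\cdot-n)=1$, and let $\Box_n$ have the symbol $\vartheta(1000\,\xi-n)$. Expand each $v_l$ as $\sum_{n_l}\Box_{n_l}v_l$.

The spectrum of $\psi$ lies in $[-10^{-3},10^{-3}]$, so a nonzero term has $|n_1+\dots+n_d|\le6$. It also has $\max|n_l|\ge100$, because $m$ vanishes for $|\xi|<1/4$. Relabel so that $|n_1|\ge|n_2|\ge\dots\ge|n_d|$. Then $4|n_2|\ge|n_1|-6$, hence
\[
|n_2|\ge|n_1|/5\ge20 .
\]

In this term we may multiply $m$ by a cutoff to a cube of fixed size centered at $(n_1,\dots,n_d)/1000$. The inverse Fourier transform $K$ of the product satisfies
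\[
\int_{\R^d}|K(z)|\la z\ra^{dr}dz\le C|n_1|^3\le C|n_1n_2|^{3/2}.
\]
The term equals $\iint K(z)\psi(x)\prod_l(\Box_{n_l}v_l)(x-z_l)\,dx\,dz$. As $|\psi(x)|\le C\la x/\lambda\ra^{-dr}$, it follows from \eqref{peetre} and H\"older's inequality that its modulus is at most
\[
C|n_1n_2|^{3/2}\|\Box_{n_1}v_1\|_{2,\lambda}\|\Box_{n_2}v_2\|_{2,\lambda}\prod_{l\ge3}\|\Box_{n_l}v_l\|_{\infty,\lambda}.
\]

It remains to sum. The operators $\Box_n$ are uniformly bounded in the weighted norms, and $\|\Box_nv\|_{\infty,\lambda}\le C\la n\ra^{-2}\alpha_1(v)$. If $|n|\ge20$ and $\Box_n\Delta_M\ne0$, then $M\ge1/64$ and $M$ is comparable to $|n|$. Hence
\[
\sum_{|n|\ge20}|n|^{3/2}\|\Box_nv\|_{2,\lambda}\le C\sum_{M\ge1/64}M^{5/2}\|\Delta_Mv\|_{2,\lambda}\le Ch_1(v).\qedhere
\]
\end{proof}

\section{Global a priori estimate}\label{S3}

\subsection{Transfer of energy to a given frequency}
The dispersion relation of \eqref{K} is $\omega(\xi)=\xi^5+b\xi^3-a\xi$. Put $\Omega_d=\omega(\xi_1)+\dots+\omega(\xi_d)$. For a symmetric function $m$ on $\R^d$, let $\cN m$ be the average, over all permutations of the $d+1$ variables, of
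\[
\tfrac d2(\xi_d+\xi_{d+1})\,m(\xi_1,\dots,\xi_{d-1},\xi_d+\xi_{d+1}).
\]
We write $\Lambda(\psi,m)$ when all the arguments equal $u$. For a regular solution, the equation gives
\begin{equation}\label{dLambda}
\frac d{dt}\Lambda(\psi,m)=i\Lambda(\psi,\Omega_dm)-i\Lambda(\psi,\cN m)+d\,\Lambda(\psi,m;f,u,\dots,u).
\end{equation}
Let $m_2(\xi_1,\xi_2)=\chi(\xi_1)\chi(\xi_2)$, so that $\Lambda(\psi,m_2)=\int\psi(\Delta_1u)^2$. Put $m_1=0$.

\begin{lemma}\label{symbols}
Let $|a|\le1$ and $|b|\le1/100$. There are symmetric functions $m_3,m_4$ and functions $q_2,q_3,q_4$ such that
\begin{equation}\label{hom}
\Omega_dm_d-\cN m_{d-1}=(\xi_1+\dots+\xi_d)\,q_d,\qquad d=2,3,4 .
\end{equation}
The functions $m_d$, $q_d$ and $\cN m_4$ are admissible, with bounds independent of $a$ and $b$.
\end{lemma}

\begin{proof}
We first recall how to divide by a linear form. Let $F$ be smooth on a Euclidean space and vanish on the kernel of a linear form $l\ne0$. Choose $e\perp\ker l$ with $l(e)=1$. Then
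\begin{equation}\label{div}
\frac{F(\xi)}{l(\xi)}=\int_0^1(\partial_eF)(\xi-s\,l(\xi)e)\,ds,\qquad|\xi-s\,l(\xi)e|\le|\xi| .
\end{equation}
Thus, if all derivatives of $F$ are $O(\la\xi\ra^p)$ with $p\ge0$, the same holds for $F/l$.

We construct $m_d$ by induction, with the following properties: it is symmetric, it is even under $\xi\mapsto-\xi$, it vanishes for $|\xi|<2^{(1-d)/2}$, and it is $O(\la\xi\ra^{-2})$ together with each derivative. These hold for $m_2$.

Assume them for $m_{d-1}$, where $3\le d\le5$, and put $F=\cN m_{d-1}$. Then $F$ is symmetric and odd, and it is bounded together with each derivative. Adding two coordinates increases the Euclidean norm by a factor at most $\sqrt2$, so $F$ vanishes for $|\xi|<2^{(1-d)/2}$. For $d=5$ this shows that $\cN m_4$ is admissible.

Now let $d=3$ or $4$. On the hyperplane $\Gamma=\{\xi_1+\dots+\xi_d=0\}$, Newton's identities give
\[
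\Omega_d=l_1l_2l_3\big(\tfrac52|\xi|^2+3b\big),\qquad
l_i=\begin{cases}\xi_i,&d=3,\\ \xi_1+\xi_{i+1},&d=4.\end{cases}
\]
Up to order, a point of $\Gamma$ where some $l_i$ vanishes has the form $(0,s,-s)$ or $(s,-s,s',-s')$. At such a point $-\xi$ is a permutation of $\xi$. Since $F$ is symmetric and odd, $F(\xi)=0$.

The forms $l_i$ are pairwise nonproportional on $\Gamma$. After division by one of them, the quotient still vanishes on the kernels of the others, by continuity. Applying \eqref{div} three times, we find that $F/(l_1l_2l_3)$ is smooth on $\Gamma$ and bounded together with each derivative. On its support $|\xi|\ge1/4$, so $\frac52|\xi|^2+3b\ge c\la\xi\ra^2$ there. With $\pi$ the orthogonal projection onto $\Gamma$, the function
\[
m_d(\xi)=\chi_0(\xi_1+\dots+\xi_d)\,(F/\Omega_d)(\pi\xi)
\]
has the required properties.

For $d=2,3,4$, the left side of \eqref{hom} is now admissible and vanishes when $\xi_1+\dots+\xi_d=0$. One more use of \eqref{div} gives an admissible $q_d$.
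\end{proof}

\begin{proposition}\label{transfer}
There are $N_*=N_*(a,b)\ge1000$ and $C=C(r)$ with the following property. Let $N\ge N_*$ be dyadic and $\lambda\ge1$. Let $u$ be a regular solution such that $\alpha_N(u)\le\alpha\le1$ and $h_N(u)\le h$ on $[0,t]$. Then
\begin{equation}\label{tr}
\begin{split}
\|\Delta_Nu(t)\|_{L^2(-\lambda,\lambda)}^2\le{}&Ch_N(u_0)^2+Ch\int_0^th_N(f)\,ds\\
&+Ch^2\Big(\alpha+\frac{tN^4}\lambda+tN^5\alpha^3+\int_0^t\alpha_N(f)\,ds\Big).
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
The function $N^{-4}u(N^{-5}t,N^{-1}x)$ solves \eqref{K} with coefficients $aN^{-4}$, $bN^{-2}$ and force $N^{-9}f(N^{-5}t,N^{-1}x)$. The hypotheses on $u$ and the inequality \eqref{tr} are invariant under this change, if $(N,\lambda,t,h)$ is replaced by $(1,N\lambda,N^5t,N^{-7/2}h)$. We may thus assume that $N=1$, $\lambda\ge1000$, $|a|\le1$ and $|b|\le1/100$.

Let $\psi(x)=\varphi(x/\lambda)$ and $\mathcal E=\sum_{d=2}^4\Lambda(\psi,m_d)$. Lemma \ref{multi} gives
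\[
\Big|\mathcal E-\int\psi(\Delta_1u)^2\Big|\le C\alpha h^2 .
\]
Integration by parts in $x$ shows that $i\Lambda(\psi,(\xi_1+\dots+\xi_d)q_d)=-\Lambda(\psi',q_d)$. So, by \eqref{dLambda} and \eqref{hom},
\[
\frac{d\mathcal E}{dt}=-\sum_{d=2}^4\Lambda(\psi',q_d)-i\Lambda(\psi,\cN m_4)+\sum_{d=2}^4d\,\Lambda(\psi,m_d;f,u,\dots,u).
\]
Since $\psi'=\lambda^{-1}\varphi'(x/\lambda)$, Lemma \ref{multi} bounds the right side by
\[
Ch^2\big(\lambda^{-1}+\alpha^3+\alpha_1(f)\big)+Ch\,h_1(f).
\]
Integrate in time, and use that $\psi\ge0$ on $\R$ and $\psi\ge1$ on $[-\lambda,\lambda]$.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}
The first two steps prove \eqref{bound} for regular solutions. The third passes to the limit.

\medskip
\noindent\textbf{Step 1.} Choice of the scales.
\medskip

Fix $j$. The hypothesis $\beta<1/96$ is equivalent to $12(1+2\beta)/49<1/4$. We can therefore choose $\gamma,\theta,\theta_1$ with
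\[
\frac{1+2\beta}7<\gamma,\qquad\frac{12\gamma}7<\theta<\theta_1<\frac14 .
\]
Put
\[
\epsilon=\min\Big\{\frac{7\gamma-1-2\beta}2,\ 7\theta-12\gamma,\ 1-4\theta_1\Big\}\in\Big(0,\frac1{49}\Big).
\]
Because $\theta<\theta_1$, there is an integer $k\ge5$ such that
\begin{equation}\label{k}
k-\frac\mu{\theta_1}\ge j+5,\qquad\text{where }\mu=\frac{11}2\gamma+(k-2)\theta .
\end{equation}
We take $r=k$. Then $\frac72\gamma<\frac{11}2\gamma<\mu<r$.

Let $\eta\in(0,1)$ be a small number, to be fixed at the end of Step 2. Until then, $C$ depends only on $a,b,\beta,j$, and not on $\eta$. Put
\[
D=D_k(T),\qquad\lambda_0=\big((1+T)D/\eta\big)^{1/\epsilon}.
\]
With each length $\lambda\ge\lambda_0$ we associate two frequencies and an envelope:
\[
\kappa=\lambda^\gamma,\qquad L=\lambda^\theta,\qquad e(N,\lambda)=\lambda^\mu N^{-k}=\kappa^{11/2}L^{-2}(L/N)^k .
\]
The choice of $\epsilon$ and $\lambda_0$ gives
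\begin{equation}\label{small1}
D\lambda^{1/2+\beta}\le\eta\kappa^{7/2},\qquad T\lambda^{4\theta_1-1}\le\eta,\qquad(1+T)D\kappa^{12}L^{-7}\le\eta .
\end{equation}
We also have $\lambda^\beta\le\kappa\le L\le\lambda^{\theta_1}$, $L^3\le\kappa^8$ and $\epsilon<2\gamma$. Hence
\begin{equation}\label{small2}
D\kappa^4L^{-4}\le\eta,\qquad\kappa^{-2}\le\eta .
\end{equation}

Let $u$ be a regular solution on $[0,T]$. Let $X(t)$ be the least number such that, for all $\lambda\ge\lambda_0$,
\begin{equation}\label{X}
\begin{gathered}
\|u(t)\|_{2,\lambda}\le X(t)\kappa^{7/2},\qquad\|u_{xx}(t)\|_{2,\lambda}\le X(t)\kappa^{11/2},\\
\|\Delta_Nu(t)\|_{2,\lambda}\le X(t)\,e(N,\lambda)\quad\text{for all dyadic }N\in[1,\lambda^{\theta_1}].
\end{gathered}
\end{equation}
This is a norm of $u(t)$, bounded by $C\|u(t)\|_{H^k}$. So $X$ is finite and continuous.

By the first inequality in \eqref{small1},
\begin{equation}\label{data}
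\|\partial_x^iu_0\|_{2,\lambda}+\int_0^T\|\partial_x^if\|_{2,\lambda}\,dt\le CD\lambda^{1/2+\beta}\le C\eta\kappa^{7/2},\qquad0\le i\le k .
\end{equation}
Since $\kappa^{7/2}N^{-k}\le e(N,\lambda)$, we obtain from \eqref{bern} that $X(0)\le C\eta$, and that
\begin{equation}\label{datah}
h_N(u_0)+\int_0^Th_N(f)\,dt\le C\eta\,e(N,\lambda).
\end{equation}

\medskip
\noindent\textbf{Step 2.} The continuity argument.
\medskip

Assume that $X\le1$ on $[0,t_*]$, where $t_*\le T$. We show that $X\le C\eta^{1/2}$ there. The four claims below hold for all $t\le t_*$ and all $\lambda\ge\lambda_0$.

\medskip
\noindent\textbf{Claim 1.} For every real $N\in[1,\lambda^{\theta_1}]$ and every dyadic $M\ge N$,
\begin{equation}\label{tail}
\|\Delta_Mu\|_{2,\lambda}\le e(N,\lambda)(N/M)^{j+5}.
\end{equation}
Moreover,
\begin{equation}\label{cons}
\begin{gathered}
\|\partial_x^iu\|_{\infty,\lambda}\le C\kappa^4L^i\quad(0\le i\le j+2),\\
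\|u_x\|_{2,\lambda}\le C\kappa^{9/2},\qquad\|\partial_x^iu\|_{2,\lambda}\le C\kappa^{11/2}L^2\quad(0\le i\le4).
\end{gathered}
\end{equation}

To estimate a high frequency, we pass to a longer interval. Put $\lambda'=\lambda(M/N)^{1/\theta_1}$. Then $\lambda'\ge\lambda$ and $M\le(\lambda')^{\theta_1}$, so
\[
\|\Delta_Mu\|_{2,\lambda}\le\|\Delta_Mu\|_{2,\lambda'}\le e(M,\lambda')=e(N,\lambda)(N/M)^{k-\mu/\theta_1}.
\]
With \eqref{k}, this is \eqref{tail}.

Next split $u$ at a dyadic frequency comparable to $\kappa$. By \eqref{bern},
\begin{align*}
\|u\|_{\infty,\lambda}&\le C\kappa^{1/2}\|u\|_{2,\lambda}+C\kappa^{-3/2}\|u_{xx}\|_{2,\lambda}\le C\kappa^4,\\
\|u_x\|_{2,\lambda}&\le C\kappa\|u\|_{2,\lambda}+C\kappa^{-1}\|u_{xx}\|_{2,\lambda}\le C\kappa^{9/2}.
\end{align*}
Finally, split at a dyadic frequency in $[L,2L)$ and use \eqref{tail} with $N=L$:
\begin{align*}
\|\partial_x^iu\|_{\infty,\lambda}&\le CL^i\|u\|_{\infty,\lambda}+CL^{i+1/2}e(L,\lambda)&&(i\le j+2),\\
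\|\partial_x^iu\|_{2,\lambda}&\le CL^{i-2}\|u_{xx}\|_{2,\lambda}+CL^ie(L,\lambda)&&(i=3,4).
\end{align*}
As $e(L,\lambda)=\kappa^{11/2}L^{-2}$ and $\kappa\le L$, this proves \eqref{cons}.

\medskip
\noindent\textbf{Claim 2.} $\|u\|_{2,\lambda}\le C\eta^{1/2}\kappa^{7/2}$.
\medskip

Take $\psi(x)=\varphi(x/\lambda)$. Then $|\psi^{(i)}|\le C_i\lambda^{-i}\la x/\lambda\ra^{-4r}$ for all $i\ge0$. By \eqref{mass} with $v=g=0$, and by \eqref{X} and \eqref{cons},
\[
\frac d{dt}\int\psi u^2\le C\lambda^{-1}\kappa^{11}+C\kappa^{7/2}\|f\|_{2,\lambda}.
\]
We have $T\kappa^4/\lambda\le\eta$ by \eqref{small1}. Using \eqref{data}, we get $\int_{-\lambda}^\lambda u^2\le C\eta\kappa^7$. This holds for every $\lambda\ge\lambda_0$, so \eqref{window} gives the claim.

\medskip
\noindent\textbf{Claim 3.} $\|u_{xx}\|_{2,\lambda}\le C\eta^{1/2}\kappa^{11/2}$.
\medskip

By \eqref{X} and \eqref{cons},
\[
\|\la x/\lambda\ra^{-2r}u^2\|_{L^2}\le C\kappa^{15/2},\qquad\|\la x/\lambda\ra^{-2r}Q\|_{L^2}\le C\kappa^{11/2}L^2 .
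\]
With the same $\psi$, identity \eqref{energy} yields
\[
\frac d{dt}\int\psi H\le C\lambda^{-1}L^4\kappa^{11}+C\kappa^{15/2}\sum_{i\le2}\|\partial_x^if\|_{2,\lambda}.
\]
At $t=0$ we have $|\int\psi H|\le C\eta^2\kappa^{11}$, by \eqref{data} and \eqref{cons}. Since $TL^4/\lambda\le\eta$, it follows that $\int\psi H\le C\eta\kappa^{11}$ on $[0,t_*]$. Consequently
\[
\frac12\int\psi u_{xx}^2\le C\eta\kappa^{11}+C\kappa^9+C\|u\|_{\infty,\lambda}\|u\|_{2,\lambda}^2\le C\eta\kappa^{11},
\]
where we used \eqref{small2} and Claim 2. Again \eqref{window} gives the claim.

\medskip
\noindent\textbf{Claim 4.} $\|\Delta_Nu\|_{2,\lambda}\le C\eta^{1/2}e(N,\lambda)$ for dyadic $N\in[1,\lambda^{\theta_1}]$.
\medskip

The condition on $N$ persists when $\lambda$ increases. By \eqref{window}, it is therefore enough to prove this bound for the norm in $L^2(-\lambda,\lambda)$.

If $N\le L$, it follows from Claim 3 and \eqref{bern}, because $\kappa^{11/2}N^{-2}\le e(N,\lambda)$.

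Let $L<N\le\lambda^{\theta_1}$. By \eqref{tail} with $N/64$ in place of $N$, and by \eqref{cons},
\[
h_N(u)\le h:=Ce(N,\lambda),\qquad\alpha_N(u)\le\alpha:=C\kappa^4N^{-4}.
\]
From \eqref{small1} and \eqref{small2} we obtain
\begin{gather*}
\alpha\le C\eta,\qquad TN^4/\lambda\le\eta,\qquad TN^5\alpha^3\le CT\kappa^{12}L^{-7}\le C\eta,\\
\int_0^T\alpha_N(f)\,dt\le CD\lambda^\beta L^{-4}\le C\eta .
\end{gather*}
Here we take $\eta$ small enough that $\lambda_0^\theta\ge N_*$ and $\alpha\le1$. Proposition \ref{transfer} and \eqref{datah} then give $\|\Delta_Nu\|^2_{L^2(-\lambda,\lambda)}\le C\eta\,e(N,\lambda)^2$, as claimed.

\medskip
Claims 2--4 say that $X\le C\eta^{1/2}$ on $[0,t_*]$. Fix $\eta=\eta(a,b,\beta,j)$ so small that this bound and $X(0)$ are at most $1/2$. By continuity, $X\le1$ on $[0,T]$. Now \eqref{cons} with $\lambda=\lambda_0$ gives
\[
|\partial_x^ju(t,0)|\le C\lambda_0^{4\gamma+j\theta}\le C\big((1+T)D_k(T)\big)^p,\qquad p=(4\gamma+j\theta)/\epsilon .
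\]
Apply this to the solution $u(t,\cdot+y)$. Since $[v(\cdot+y)]_{k,\beta}\le2\la y\ra^\beta[v]_{k,\beta}$, we obtain \eqref{bound} for regular solutions.

\medskip
\noindent\textbf{Step 3.} Existence, uniqueness and continuous dependence.
\medskip

Let $u^n$ be the regular solution on $[0,\infty)$ with data $\chi_0(x/n)u_0$ and $\chi_0(x/n)f$. For $n\ge1$ the cutoff multiplies $D_k(T)$ by at most a constant $C_k$. So $u^n$ satisfies \eqref{bound} for every $j$, uniformly in $n$. By the equation,
\[
|\partial_t\partial_x^ju^n|\le C(1+[f(t)]_{j,\beta})
\]
on each compact set, with $C$ independent of $n$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges locally uniformly together with all its $x$-derivatives. The limit solves \eqref{K}, equals $u_0$ at $t=0$ and satisfies \eqref{bound}.

Let $\beta=0$. The last displayed bound is then uniform in $x$, so $u\in C([0,\infty);C_b^\infty)$. For two solutions in $C([0,T];C_b^5)$ with the same data, \eqref{stab2} holds with $\Xi=0$. Letting $\lambda\to\infty$ shows that they coincide. If a sequence of data converges in all the seminorms, then for each $j$ the numbers $B$ and $G$ in \eqref{stab2} stay bounded, by \eqref{bound}. Letting first $\Xi\to0$ and then $\lambda\to\infty$ shows that the solutions converge in $C([0,T];C_b^{j-1})$. \qed

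\section{Approximation theorem}\label{S4}

\begin{proof}[Proof of Theorem \ref{main2}]
Take $\vartheta\in C_c^\infty(-1,1)$ equal to $1$ on $[-3/4,3/4]$, and put $\tilde u=\vartheta(x/n)u$. This function solves \eqref{K} on the line with some force $\tilde f$. For $|x|\le3n/4$ we have $\tilde f=f$ and $\tilde u(0)=v_0$. Everywhere, $|\tilde f|\le C(|f|+B^2)$.

By Theorem \ref{main1}, $v$ is bounded in $C([0,T];C_b^j)$. Thus the $C_b^j$ norms of $\tilde u$ and $v$ are at most $C_1B$, with $C_1\ge1$ independent of $n$ and $u$. Apply \eqref{stab1} to $\tilde u$ and $v$, with $\lambda=C_1n^\sigma$ and with $y$ the midpoint of $I$. The factor $G$ depends only on $v$, and the two sets of data differ only where $|x-y|\ge n/4$. Hence
\[
\|u(t)-v(t)\|_{L^2(I)}\le CB^2\lambda^{1/2}e^{-n/(4\lambda)}+CB\lambda^{-(j-2)/4}.
\]
As $B\le n^\sigma$ and $\sigma<1$, the first term decays faster than every power of $n$.
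\end{proof}

\begin{corollary}\label{cor}\leavevmode
\begin{itemize}
\item[(a)] For data of growth $0$, the finite-energy solutions $u^n$ of Step 3 satisfy $\sup_{t\le T}\|u^n(t)-u(t)\|_{C^i[-n/2,n/2]}=O(n^{-m})$ for all $i$, $m$ and $T$.
\item[(b)] Let $f=0$ and $u_0\in C_b^\infty$. If $u_0$ is Bohr almost periodic, so is $u(t)$ for every $t$. If $u_0(x)=U_0(\boldsymbol\nu x)$, with $U_0\in C^\infty(\mathbb T^d)$ and $\boldsymbol\nu\in\R^d$ rationally independent, then $u(t,x)=U(t,\boldsymbol\nu x)$ with $U$ continuous.
\item[(c)] Let $f=0$, and let $u_0$ be a stationary Gaussian process with smooth sample paths. Then almost surely \eqref{K} has a global smooth solution with $u(0)=u_0$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The $u^n$ are bounded in $C([0,T];C_b^j)$ for every $j$. Apply Theorem \ref{main2} with $j$ large, and interpolate.

(b) Apply \eqref{stab2} to $u(t,\cdot+y)$ and $u(t,\cdot+y')$. It shows that they are uniformly close on $[0,T]\times\R$ whenever their initial states are uniformly close. So every sufficiently accurate almost period of $u_0$ is an almost period of $u(t)$. In the quasi-periodic case it also shows that $u(t,y)$ is a uniformly continuous function of $(t,\boldsymbol\nu y)$ on a dense subset of $[0,T]\times\mathbb T^d$.

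(c) The variables $\|u_0\|_{C^k[n,n+1]}$, $n\in\mathbb Z$, have the same law, and all their moments are finite by Fernique's theorem. By the Borel--Cantelli lemma, almost surely $[u_0]_{k,1/100}<\infty$ for every $k$. Theorem \ref{main1} applies, and smoothness in $t$ follows from the equation.
\end{proof}

For the control problem we also need to approximate large solutions over short times. Let $S_t(v,f)$ be the value at time $t$ of the solution with data $(v,f)$ of growth $0$. A subset of $C_b^\infty$ is \emph{bounded} if it is bounded in every $C_b^j$.

\begin{proposition}\label{short}
Let $\zeta,g\in C_b^\infty$ and let $\mathcal B\subset C_b^\infty$ be bounded. As $\delta\downarrow0$,
\[
S_{\delta^2}(v+\delta^{-1}\zeta,\ \delta^{-2}g)-\delta^{-1}\zeta\longrightarrow v+g-\zeta\zeta'
\]
in every $C_b^j$, uniformly for $v\in\mathcal B$.
\end{proposition}

\begin{proof}
Put $\mathcal L=\partial_x^5-b\partial_x^3-a\partial_x$, and write the solution as $u=\delta^{-1}\zeta+V(s,x)$ with $s=t/\delta^2\in[0,1]$. Then
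\[
V_s=g-\zeta\zeta'+\delta\big(\mathcal L\zeta-(\zeta V)_x\big)+\delta^2(\mathcal LV-VV_x),\qquad V(0)=v .
\]
Equating powers of $\delta$ determines a formal solution $\sum_i\delta^iV_i$, with $V_0=v+s(g-\zeta\zeta')$ and $V_i(0)=0$ for $i\ge1$. Each $V_i$ is a polynomial in $s$ whose coefficients stay bounded in $C_b^\infty$ for $v\in\mathcal B$.

Put $U=\delta^{-1}\zeta+\sum_{i\le m}\delta^iV_i(t/\delta^2,x)$. Then $U(0)=u(0)$, and $U$ solves \eqref{K} on $[0,\delta^2]$ with the force $\delta^{-2}g+O(\delta^{m-1})$, uniformly in $x$. We apply \eqref{stab2} to $u$ and $U$, for a fixed $j\ge5$. We have $\Xi\le C\delta^{m+1}$. The factor $G$ is bounded, since $\int_0^{\delta^2}\|U_x\|_{L^\infty}dt\le C\delta$. By \eqref{bound} we may take $B=C\delta^{-p}$, with $p\ge1$ independent of $m$. For $m>p$ and small $\delta$, the choice $\lambda=\delta^{-m}$ is allowed and gives
\[
\|u(\delta^2)-U(\delta^2)\|_{C_b^{j-1}}\le C\delta^{-p}\big(\delta^{m/2}+\delta^{3m/4-p}\big)^{2/(2j+1)}.
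\]
For $m$ large this tends to zero. Finally, $U(\delta^2)-\delta^{-1}\zeta=V_0(1)+O(\delta)$.
\end{proof}

\section{Application to the control problem}\label{S5}

\subsection{Proof of Theorem \ref{main3}}
If $\nu$ is rational and $u_0=0$, uniqueness shows that all trajectories have a common period in $x$. They cannot approximate $u_T(x)=x$ on a longer interval.

Let $\nu$ be irrational. By a \emph{control} we mean a force \eqref{force} with step functions $c_1,c_2$. Let $\mathcal G$ be the set of $g\in C_b^\infty$ with the following property. For every bounded $\mathcal B\subset C_b^\infty$, every $j$ and every $\varepsilon>0$, there are a time $t\in(0,\varepsilon)$ and a control $f$ such that
\[
\|S_t(v,f)-v-g\|_{C_b^j}<\varepsilon\qquad\text{for all }v\in\mathcal B .
\]
The set $\mathcal G$ is closed in $C_b^\infty$. It is also closed under addition: by \eqref{bound}, $S_t(\mathcal B,f)$ is again bounded, so controls can be concatenated. Thus
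\[
E=\{\zeta:\R\zeta\subset\mathcal G\}
\]
is a vector space. It contains $1$ and $\cos x+\cos\nu x$, by Proposition \ref{short} with $\zeta=0$.

\medskip
\noindent\textbf{Claim 1.} If $\zeta\in E$, then $-\zeta\zeta'\in\mathcal G$.
\medskip

Let $\mathcal B$, $j$ and $\varepsilon$ be given. By Proposition \ref{short} we can fix $\delta$ with $\delta^2<\varepsilon/3$ and
\[
\|S_{\delta^2}(v+\delta^{-1}\zeta,0)-\delta^{-1}\zeta-v+\zeta\zeta'\|_{C_b^j}<\varepsilon/3,\qquad v\in\mathcal B .
\]
By \eqref{bound} and \eqref{stab2}, there are $k$ and $\varepsilon_1>0$ such that
\[
\|S_{\delta^2}(v_1,0)-S_{\delta^2}(v+\delta^{-1}\zeta,0)\|_{C_b^j}<\varepsilon/3
\]
whenever $v\in\mathcal B$, $v_1\in C_b^\infty$ and $\|v_1-v-\delta^{-1}\zeta\|_{C_b^k}<\varepsilon_1$.

Since $\delta^{-1}\zeta\in\mathcal G$, a single control brings every $v\in\mathcal B$ to such a $v_1$ in time less than $\varepsilon/3$. Then use the zero control for time $\delta^2$. The states obtained form a bounded set. Since $-\delta^{-1}\zeta\in\mathcal G$, a last control subtracts $\delta^{-1}\zeta$ from them, with time and error less than $\varepsilon/3$. This proves the claim.

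\medskip
\noindent\textbf{Claim 2.} The set $\mathcal F=\{\xi\in\R:\cos\xi x,\ \sin\xi x\in E\}$ is dense in $\R$.
\medskip

Let $\zeta\in E$ and $c\in\R$. Claim 1, applied to $c/s+s\zeta$, gives $-c\zeta'-s^2\zeta\zeta'\in\mathcal G$. Letting $s\to0$, we find $\zeta'\in E$. So $E$ contains all derivatives of $\cos x+\cos\nu x$. As $\nu\ne0,\pm1$, it follows that $0,1,\nu\in\mathcal F$.

For $\xi_1,\xi_2\in\mathcal F$ and $c\in\mathbb C$, put $z=e^{i\xi_1x}+ce^{i\xi_2x}$. Apply Claim 1 to $\operatorname{Re}z$ and to $\operatorname{Im}z$, and add:
\[
-\tfrac12(|z|^2)'=(\xi_2-\xi_1)\operatorname{Im}\big(ce^{i(\xi_2-\xi_1)x}\big)\in\mathcal G .
\]
Since $c$ is arbitrary, $\xi_2-\xi_1\in\mathcal F$. Hence $\mathcal F$ contains the dense group $\mathbb Z+\nu\mathbb Z$.

\medskip
If a compactly supported distribution annihilates $E$, its Fourier transform vanishes on $\mathcal F$, so the distribution is zero. By the Hahn--Banach theorem, $E$ is dense in $C^\infty(\R)$. Choose $g\in E$ with
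\[
\|S_T(u_0,0)+g-u_T\|_{C^j[-n,n]}<\varepsilon/3 .
\]
By Theorem \ref{main1}, the free trajectory is continuous in $C_b^\infty$, and the set $\mathcal B=\{S_s(u_0,0):0\le s\le T\}$ is bounded. Since $g\in\mathcal G$, there are a control $f$ and a small time $t<T$ such that $v=S_{T-t}(u_0,0)$ satisfies
\[
\|v-S_T(u_0,0)\|_{C_b^j}<\varepsilon/3,\qquad\|S_t(v,f)-v-g\|_{C_b^j}<\varepsilon/3 .
\]
Use the zero control until time $T-t$, and then $f$. The resulting solution satisfies $\|u(T)-u_T\|_{C^j[-n,n]}<\varepsilon$. \qed

\begin{thebibliography}{99}

\bibitem{ABFS} L. Abdelouhab, J. L. Bona, M. Felland and J.-C. Saut, \emph{Nonlocal models for nonlinear, dispersive waves}, Phys. D 40 (1989), 360--392.

\bibitem{AS} A. A. Agrachev and A. V. Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.

\bibitem{AM} S. Ahamed and D. Mondal, \emph{Global controllability of the Kawahara equation at any time}, Nonlinear Anal. Real World Appl. 85 (2025), Paper No. 104374.

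\bibitem{CSG} R. de A. Capistrano-Filho, L. S. de Sousa and F. A. Gallego, \emph{Approximation theorem for the Kawahara operator and its application in control theory}, arXiv preprint, May 2023.

\bibitem{CSG2} R. de A. Capistrano-Filho, L. S. de Sousa and F. A. Gallego, \emph{Control of Kawahara equation with overdetermination condition: the unbounded cases}, arXiv:2110.08803.

\bibitem{CKV} A. Chapouto, R. Killip and M. Vi\c san, \emph{Bounded solutions of KdV: uniqueness and the loss of almost periodicity}, arXiv:2209.07501.

\bibitem{CG} W. Chen and Z. Guo, \emph{Global well-posedness and I method for the fifth order Korteweg--de Vries equation}, J. Anal. Math. 114 (2011), 121--156.

\bibitem{CKSTT} J. Colliander, M. Keel, G. Staffilani, H. Takaoka and T. Tao, \emph{Sharp global well-posedness for KdV and modified KdV on $\R$ and $\mathbb T$}, J. Amer. Math. Soc. 16 (2003), 705--749.

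\bibitem{DG} D. Damanik and M. Goldstein, \emph{On the existence and uniqueness of global solutions for the KdV equation with quasi-periodic initial data}, J. Amer. Math. Soc. 29 (2016), 825--856.

\bibitem{DSS} B. Dodson, A. Soffer and T. Spencer, \emph{The nonlinear Schr\"odinger equation on Z and R with bounded initial data: examples and conjectures}, J. Stat. Phys. 180 (2020), 910--934.

\bibitem{GHM} N. E. Glatt-Holtz, D. P. Herzog and J. C. Mattingly, \emph{Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations}, Ann. PDE 4 (2018), Paper No. 16.

\bibitem{KdV} \emph{Global well-posedness of the Korteweg--de Vries equation with smooth non-decaying initial data}, arXiv:2612.41665.

\bibitem{Kato} T. Kato, \emph{On the Cauchy problem for the (generalized) Korteweg--de Vries equation}, Adv. Math. Suppl. Stud. 8, Academic Press, 1983, 93--128.

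\bibitem{Kaw} T. Kawahara, \emph{Oscillatory solitary waves in dispersive media}, J. Phys. Soc. Japan 33 (1972), 260--264.

\bibitem{KWXZ} S. Kotani, Y. Wang, J. Xu and S. Zhang, \emph{Global flows for the cubic nonlinear Schr\"odinger equation without decay assumptions}, arXiv:2609.23324.

\bibitem{Ro} L. Rosier, \emph{Exact boundary controllability for the linear Korteweg--de Vries equation on the half-line}, SIAM J. Control Optim. 39 (2000), 331--351.

\bibitem{Sh} A. Shirikyan, \emph{Approximate controllability of the viscous Burgers equation on the real line}, in Geometric Control Theory and Sub-Riemannian Geometry, Springer INdAM Ser. 5, 2014, 351--370.

\bibitem{So} V. Sohinger, \emph{Bounds on the growth of high Sobolev norms of solutions to nonlinear Schr\"odinger equations on $S^1$}, Differential Integral Equations 24 (2011), 653--718.

\bibitem{Ts} K. Tsugawa, \emph{Local well-posedness of the KdV equation with quasi-periodic initial data}, SIAM J. Math. Anal. 44 (2012), 3412--3428.

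\bibitem{Wa} Y. Wang, \emph{Global well-posedness of the Benjamin--Ono equation with non-decaying initial data}, arXiv:2612.39474.

\end{thebibliography}
\end{document}
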